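# Contrastive Loss Optimization with Few Mini-Batches

Claude

*Autonomous unpublished manuscript*

## Abstract

Contrastive learning is run on mini-batches because the full-batch loss is too expensive. Cho et al. showed that, in high dimension, averaging over all $\binom NB$ mini-batches of size $B$ recovers the full-batch optimum, and that smaller families can fail to do so. In this paper, we determine how close a family of $m$ mini-batches can come. We measure a family by the excess full-batch loss of its worst minimizer. For fixed $B\ge3$, $N\ll m\ll N^2$ and embedding dimension $d\gg\sqrt m$, the smallest possible excess is

$$\frac{1+o(1)}{\sqrt{B(B-1)m}}.$$

The lower bound holds for every family, and we construct families with a unique minimizer that attain it. We also find a transition at two epochs' worth of batches, $m=2N/B$. For large $B$, the best excess stays of order $1/B$ from one epoch up to $2-\varepsilon$ epochs, however large $N$ is. At $2+\varepsilon$ epochs it is of order $1/\sqrt{BN}$.

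## 1 Introduction

The contrastive loss on $N$ positive pairs compares every sample with every other sample. In practice it is replaced by an average of losses on mini-batches of size $B$. Cho et al. [4] asked whether this changes the optimal embeddings. For dimension $d\ge N-1$, they proved that it does not if all $\binom NB$ mini-batches are used. They also proved that it does if some two samples never share a batch.

A family of $m=o(N^2/B^2)$ batches misses almost every pair, so exact agreement is impossible at such budgets. This leaves open the size of the error. A well-chosen family might force nearly optimal embeddings while comparing very few pairs, or every small family might have a poor minimizer. This paper finds the optimal trade-off between the number of batches and the error.

**Main Contributions.** The *gap* of a family of mini-batches is the largest excess full-batch loss among the minimizers of its mini-batch loss. Our first contribution is the asymptotic value of the best gap, including its leading constant. The lower bound comes from rank reduction: some minimizer uses only about $\sqrt{B(B-1)m}$ dimensions. To match it, we construct families whose only minimizer is evenly spread over that many dimensions.

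Our second contribution is to locate the budget at which this rate begins. We call $E=mB/N$, the average number of batches containing a sample, the number of *epochs*. Two occurrences per sample are enough to determine all the embeddings. With noticeably fewer, a constant fraction of their total squared norm can be moved into $B-1$ dimensions without changing the mini-batch loss.

In both informal statements below, $N\to\infty$ and $d\gg\sqrt m$.

**Theorem 1 (informal).** *For fixed $B\ge3$ and $N\ll m\ll N^2$, the smallest gap attainable with $m$ mini-batches is $(1+o(1))/\sqrt{B(B-1)m}$ (see Secs. 4.1 and 5.3).*

**Theorem 2 (informal).** *Fix $\varepsilon>0$ and a sufficiently large $B$. Up to factors depending only on $\varepsilon$, the smallest gap is $1/B$ for $1\le E\le2-\varepsilon$, and $1/\sqrt{EBN}$ for $2+\varepsilon\le E\ll N$ (see Secs. 4.2 and 5.3).*

## 2 Related Work

**Minimizers of mini-batch losses.** The closest work is Cho et al. [4], which builds on the neural collapse analysis of Lu and Steinerberger [12]. Its negative results (Theorem 5 and Propositions 2 and 3 of the arXiv version) do not estimate the excess loss. Lee et al. [10] quantify the case of one fixed partition of the data, through the variance of negative-pair similarities. Our Proposition 1 is a close relative of their result. Kini et al. [8] study which batch families give the supervised contrastive loss a unique optimal geometry, and enforce uniqueness by adding common samples to all batches. We optimize over all families of a given size, and know of no earlier matching bounds for this problem.

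**Batch selection.** Sachidananda et al. [14] bound the difference between the full-batch and mini-batch losses at given embeddings, and choose batches to reduce the bound. In our problem, the embeddings are optimized after the batches are chosen.

**Rank and rigidity.** Lemma 2 is the rank reduction of Barvinok [1] and Pataki [13]. Configurations determined by a subset of their inner products were studied by Laurent and Varvitsiotis [9]. Godsil et al. [6] proved that the Kneser configuration has this property. We use that configuration as a component and include a short proof of the case we need.

**Combinatorial constructions.** We use the existence theorems for designs of Wilson [17] and of Chowla, Erdős and Straus [5]. The order in which Lemma 6 determines embeddings adapts the forced completion of back-circulant Latin squares from critical sets; see, e.g., [2].

## 3 Problem Setting

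We use the model of [4]. The embeddings $U=(u_i)_{i\in[N]}$ and $V=(v_i)_{i\in[N]}$ are free unit vectors in $\mathbb R^d$. The InfoNCE loss on a set $A\subseteq[N]$ is

$$\mathcal L(U_A,V_A)=-\frac1{|A|}\sum_{i\in A}\left(\log\frac{e^{u_i^\top v_i}}{\sum_{j\in A}e^{u_i^\top v_j}}+\log\frac{e^{v_i^\top u_i}}{\sum_{j\in A}e^{v_i^\top u_j}}\right).$$

The full-batch loss $\mathcal L(U,V)$ is the case $A=[N]$. Throughout, $3\le B\le N$. A *family* $\mathcal S$ is a nonempty set of $B$-subsets of $[N]$, and its loss is

$$\mathcal L_{\mathcal S}(U,V)=\frac1{|\mathcal S|}\sum_{\mathcal B\in\mathcal S}\mathcal L(U_{\mathcal B},V_{\mathcal B}).$$

**Definition 1 (Gap).** The gap of $\mathcal S$ and the best gap with $m$ batches are

$$\Delta(\mathcal S)=\max_{(U,V)\in\arg\min\mathcal L_{\mathcal S}}\mathcal L(U,V)-\min\mathcal L,\qquad \Delta^\star(m)=\min_{|\mathcal S|\le m}\Delta(\mathcal S).$$

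Thus $\Delta(\mathcal S)$ is the accuracy guaranteed by solving the mini-batch problem. It is zero exactly when every mini-batch minimizer is a full-batch minimizer.

A *configuration* $Z=(z_i)$ is a list of unit vectors in a Euclidean space of any dimension. Put $\kappa=1/(B-1)$. A batch is a *simplex* if its vectors have pairwise inner products $-\kappa$. Its vectors then sum to zero.

With $i,j$ independent and uniform in $A$, define

$$\Phi(Z_A)=\mathbb E_i\log\mathbb E_j\,e^{z_i^\top z_j},\qquad F(Z_A)=\mathbb E_{i,j}(z_i^\top z_j)^2.$$

These are the uniformity term of [15] and the normalized frame potential [3]. Note that

$$\mathcal L(Z_A,Z_A)=2\log|A|-2+2\Phi(Z_A).\tag{1}$$

## 4 Lower Bounds for Every Family of Mini-Batches

We prove two lower bounds. The proofs are in Appendix B.1.

- Every family of $m$ batches has a low-dimensional minimizer, which limits its accuracy (Thm. 3).
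- Below about two epochs, the gap does not vanish as $N$ grows (Thm. 4).

In this section, $|\mathcal S|\le m$ and
$$R=\sqrt{B(B-1)m+2N}.$$

### 4.1 Low-Dimensional Minimizers

We first reduce to $U=V$. The reduction works for unbalanced families as well. It halves the number of constraints, which is needed for the correct leading constant.

**Lemma 1 (Alignment).** *For every $(U,V)$ there is a configuration $Z$ such that $\mathcal L(Z_A,Z_A)\le\mathcal L(U_A,V_A)$ for all $A$ with $|A|\ge2$. The inequality is strict unless $u_i=v_i$ for all $i\in A$.*

**Lemma 2 (Rank reduction [1, 13]).** *Any vectors $y_1,\dots,y_N$ can be replaced by vectors in dimension at most $R$ that have the same norms and the same inner products within each batch of $\mathcal S$.*

The next lemma converts dimension into loss. Let $h(x)=x\max\{\frac12,\,1-2\sqrt x\}$, which is increasing on $[0,\infty)$.

**Lemma 3.** *Every configuration $Z$ satisfies*

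$$h(F(Z))\le2\Phi(Z)\le2\,\mathbb E_{i,j}\big(e^{z_i^\top z_j}-1\big).$$

*In particular, $F\le4\Phi$. The full-batch optimum satisfies*

$$0\le\min\mathcal L-(2\log N-2)\le\frac7{\min\{d,N\}}.\tag{2}$$

**Theorem 3 (Lower bound for $m$ batches).** *If $d\ge R$, then*

$$\Delta(\mathcal S)\ge\frac1R-\frac2{R^{3/2}}-\frac7{\min\{d,N\}}.$$

*Proof Outline.* Lemmas 1 and 2 give an aligned minimizer in at most $R$ dimensions. Its frame potential is at least $1/R$, and Lemma 3 applies.

### 4.2 Fewer than Two Epochs

**Theorem 4 (Lower bound below two epochs).** *Let $0<\varepsilon<1$ and $d\ge R+B$. If*

$$m\le(1-\varepsilon)\frac{2N}{B+1+\sqrt{6B}},\qquad\text{then}\qquad\Delta(\mathcal S)\ge\frac{\varepsilon^2}{2(B-1)}-\frac7{\min\{d,N\}}.$$

*Proof Outline.* Many samples lie in at most one batch. In a symmetrized minimizer, the differences between such samples of one batch are orthogonal to all other embeddings. Comparison with an orthonormal configuration shows that these differences are large on average. We rotate all of them into one subspace of dimension $B-1$.

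A single partition already attains the order $1/B$.

**Proposition 1.** *If $d\ge B-1$, a family of $\lfloor N/B\rfloor$ disjoint batches has gap at most $2/(B-1)+8B/N$.*

## 5 Families that Attain the Lower Bound

The construction has two parts. The proofs are in Appendix B.2.

- A small core of samples is forced to spread over about $r$ dimensions, using about $r^2/(B(B-1))$ batches (Sec. 5.1).
- The other samples are forced to copy core embeddings, at a cost of two occurrences each (Sec. 5.2).

**Definition 2 (Forcing).** A family *forces* a configuration $X$ if it covers every sample and its minimizers, over embeddings of all dimensions, are exactly the pairs $U=V$ with the same Gram matrix as $X$.

By Lemma 1, it suffices to check this condition among aligned pairs. Suppose that $\mathcal S$ forces $X$ and $d\ge\operatorname{rank}X$. Then the minimizer in $\mathbb R^d$ is unique up to an orthogonal map, and (1) and Lemma 3 give

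$$\Delta(\mathcal S)\le2\,\mathbb E_{i,j}\big(e^{x_i^\top x_j}-1\big).\tag{3}$$

### 5.1 Forcing Orthogonal Subspaces

The core consists of many copies of one small structure.

**Definition 3 (Module).** A *module* consists of a finite set $P$, a family $\mathcal F$ of $B$-subsets covering $P$, a set $T\subseteq P$ of $n$ *terminals*, and a configuration $X=(x_i)_{i\in P}$, such that:

- **(a)** Every batch of $\mathcal F$ is a simplex in $X$, and every configuration with this property has the same Gram matrix as $X$.
- **(b)** The vectors $x_i$ with $i\in T$ span the same space as $X$.
- **(c)** For all vectors $(z_i)_{i\in P}$,
$$\sum_{\mathcal B\in\mathcal F}\Big\|\sum_{i\in\mathcal B}z_i\Big\|^2\ge2\,\Big\|\sum_{i\in T}z_i\Big\|^2.$$

A *group divisible design* on disjoint $n$-sets $T_1,\dots,T_t$ is a family of $B$-sets that meet each $T_g$ at most once, and cover each pair from different sets exactly once. It has $t(t-1)n^2/(B(B-1))$ members.

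**Lemma 4 (Core).** *Take $t$ disjoint copies of a module, and add the batches of a group divisible design on their terminal sets. The resulting family forces $t$ copies of $X$ in mutually orthogonal subspaces.*

*Proof Outline.* The design batches would gain from negative inner products between different copies. By convexity, this gain is at most a multiple of the squared norms of the terminal sums. Property (c) makes the modules lose more than that.

For the sharp constant, a module must span almost $n$ dimensions and have small typical inner products. We measure both by
$$\theta=\frac1{|P|^2}\sum_{i,j\in P}\big(e^{x_i^\top x_j}-1\big).$$

**Lemma 5 (Kneser modules).** *Fix $B$, and let $n=sB$ with $s$ odd and sufficiently large. Let $P$ consist of the $s$-subsets of $\mathbb Z_n$, and let $\mathcal F$ consist of the partitions of $\mathbb Z_n$ into $B$ such sets. For a suitable $X$ and a suitable set of $n$ terminals, this is a module, and $2n\theta\to1$ as $s\to\infty$.*

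### 5.2 Copying with Two Occurrences per Sample

Replacing one member of a simplex batch by a new sample forces the new sample to copy it. This costs one batch per sample, or $B$ epochs. The following *ladder* reduces the cost to two epochs.

**Lemma 6 (Ladder).** *Suppose that $\mathcal S$ forces $X$, and that $\mathcal B\in\mathcal S$ is a simplex in $X$.*

1. *For any $L\ge1$, adding $LB$ samples and at most $2L+B-1$ batches forces $X$ together with $L$ more copies of each vector of $X_{\mathcal B}$. All but $B$ of the new samples lie in exactly two batches.*
2. *Adding one sample and one batch forces $X$ together with one more copy of any chosen vector of $X_{\mathcal B}$.*

*Proof Outline.* Place the new samples in $L$ rows below $\mathcal B$, and use the rows and diagonals as batches. In reading order, a sample in column $c$ meets determined copies of the simplex vertices $1,\dots,c-1$ in its row. It meets determined copies of $c+1,\dots,B$ in its diagonal. Only vertex $c$ remains possible.

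### 5.3 The Optimal Trade-Off

**Theorem 5 (Matching construction).** *For every $B\ge3$ and $\eta>0$ there is $c_0>0$ with the following property. Let $M=m-2N/B$, and suppose that $1/c_0\le M\le c_0N^2$ and $d\ge\sqrt{B(B-1)M}$. Then some family $\mathcal S$ of at most $m$ batches has a unique minimizer up to an orthogonal map, and*

$$\Delta(\mathcal S)\le\frac{1+\eta}{\sqrt{B(B-1)M}}.$$

*Proof Outline.* Spend about $M$ batches on a core of Kneser modules. Spend the other $2N/B$ on ladders of equal length, one for each batch of each module.

The condition on $d$ involves only $M$. So whenever $d\to\infty$, however slowly compared with $N$, a vanishing gap is possible with $2+o(1)$ epochs.

Combining the bounds gives the formal version of Theorems 1 and 2.

**Corollary 1.** *Fix $B\ge3$ and $0<\varepsilon<1$. Let $N\to\infty$, with $m\ge N/B$ and $m=o(\min\{d,N\}^2)$.*

1. *If $m\le2(1-\varepsilon)N/(B+1+\sqrt{6B})$, then*
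$$\frac{\varepsilon^2}{2(B-1)}-o(1)\le\Delta^\star(m)\le\frac2{B-1}+o(1).$$
2. *If $m-2N/B\to\infty$, then*
$$\frac{1-o(1)}{\sqrt{B(B-1)m+2N}}\le\Delta^\star(m)\le\frac{1+o(1)}{\sqrt{B(B-1)m-2(B-1)N}}.$$
3. *If $m/N\to\infty$, then $\Delta^\star(m)=(1+o(1))/\sqrt{B(B-1)m}$.*

The range in part 1 is nonempty for $B\ge8$ and small $\varepsilon$. From three epochs onward, the bounds in part 2 differ by a factor of at most $2+o(1)$, for every $B\ge3$.

Kneser modules are large, so $c_0$ is very small. A module with $B+3$ samples gives an explicit construction that loses only an absolute constant.

**Proposition 2 (An explicit family).** *Let $B\ge3$ be a prime power and $t=B^k$ with $k\ge1$. Suppose that $N\ge3tB$ and $d\ge t(B-1)$. There is an explicit family of at most $2N/B+6t^2$ batches whose minimizer is unique up to an orthogonal map and whose gap is at most $7/(Bt)$.*

For $N=50{,}000$ and $B=t=32$, the count in the proof gives at most $6{,}032$ batches, which is under four epochs.

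## 6 Conclusion

We determined how far the number of mini-batches in the theorem of Cho et al. can be reduced when a small excess loss is allowed. For $N\ll m\ll N^2$ and large dimension, the best excess is asymptotically $1/\sqrt{B(B-1)m}$. The same order is attained from $2+\varepsilon$ epochs onward. For large batches, $2-\varepsilon$ epochs improve on one epoch by at most a constant factor.

## Limitations

1. As in [4], the embeddings are free and the temperature is one. The proof of Lemma 1 uses the temperature. The lower bounds require $d\ge R$ and concern the worst minimizer, so they do not say which minimizer a training algorithm selects.
2. For fixed $B$, we locate the transition only between $2N/(B+1+\sqrt{6B})$ and $2N/B$ batches. We do not determine the leading constant when $m$ is of order $N$ or $N^2$.
3. Our families use the core samples many times, and they are not unions of partitions. Two partitions cannot give a vanishing gap. They define a $B$-regular bipartite multigraph whose edges are the samples, and König's edge-coloring theorem gives a minimizer supported on a single simplex. We leave open whether a number of partitions independent of $B$ can suffice.

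## Organization of the Appendix

1. Appendix A states the published results used in the proofs.
2. Appendix B.1 proves the results of Section 4, and Appendix B.2 proves those of Section 5.

## A Results from the Literature

**Fact 1 ([17]).** For fixed $B$ and all sufficiently large $t\equiv1\pmod{B(B-1)}$, some family of $B$-subsets of $[t]$ covers every pair exactly once.

**Fact 2 ([5]).** For fixed $B$ and all sufficiently large $n$, there are $B-2$ mutually orthogonal Latin squares of order $n$. Equivalently, there is a group divisible design on $B$ sets of size $n$.

Placing the design of Fact 2 on each $B$-subset from Fact 1 gives a group divisible design on $t$ sets of size $n$.

**Fact 3 ([11]).** Let $n>2s$. The Kneser graph, in which two $s$-subsets of an $n$-set are adjacent when disjoint, has eigenvalues $(-1)^j\binom{n-s-j}{s-j}$ with multiplicities $\binom nj-\binom n{j-1}$, for $0\le j\le s$.

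**Fact 4 ([7]).** Independent uniform $s$-subsets $\alpha,\beta$ of an $n$-set satisfy $\Pr\big(\big||\alpha\cap\beta|-s^2/n\big|\ge y\big)\le2e^{-2y^2/s}$ for $y\ge 0$.

## B Proofs

### B.1 Proofs of Results From Section 4

**Proof of Lemma 1.** Put $p_i=(u_i+v_i)/2$ and $q_i=(u_i-v_i)/2$, so that $\|p_i\|^2+\|q_i\|^2=1$. Define unit vectors
$$z_i=(p_i,\|q_i\|e_i)\in\mathbb R^{d+N},$$
where $e_i$ is the $i$-th standard basis vector. Let $G$ be their Gram matrix.

Fix $A$, and consider the convex function
$$f(Y)=\sum_{i\in A}\log\Big(1+\sum_{j\in A\setminus\{i\}}e^{Y_{ij}-Y_{ii}}\Big).$$
For $Y=U^\top V$ and $\bar Y=(Y+Y^\top)/2$, we have
$$|A|\,\mathcal L(U_A,V_A)=f(Y)+f(Y^\top)\ge2f(\bar Y),\qquad |A|\,\mathcal L(Z_A,Z_A)=2f(G).$$

Since $\bar Y_{ij}=p_i^\top p_j-q_i^\top q_j$, for $i\ne j$ we get
$$\bar Y_{ij}-\bar Y_{ii}=(G_{ij}-1)+2\|q_i\|^2-q_i^\top q_j.$$
Let $\pi_{ij}=e^{G_{ij}}/\sum_{k\in A}e^{G_{ik}}$. The tangent inequality for $f$ at $G$ gives

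$$f(\bar Y)-f(G)\ge\sum_{\{i,j\}\subseteq A}\Big(2\pi_{ij}\|q_i\|^2+2\pi_{ji}\|q_j\|^2-(\pi_{ij}+\pi_{ji})\|q_i\|\|q_j\|\Big),$$

where the sum is over unordered pairs of distinct indices. Because $\pi_{ij}/\pi_{ji}\in[e^{-2},e^2]$,
$$(\pi_{ij}+\pi_{ji})^2\le(e+e^{-1})^2\pi_{ij}\pi_{ji}<16\,\pi_{ij}\pi_{ji}.$$
Each summand is therefore a positive definite quadratic form in $(\|q_i\|,\|q_j\|)$. This proves both claims. ∎

**Proof of Lemma 2.** Choose replacement vectors $y_i'\in\mathbb R^r$ with $r$ minimal. They are subject to at most $N+m\binom B2$ constraints on inner products, counting norms.

Suppose that $\binom{r+1}2$ exceeds this number. Then some nonzero symmetric matrix $H$ satisfies $y_i'^\top Hy_j'=0$ for every constrained pair $(i,j)$. Multiply $H$ by a real scalar so that its least eigenvalue is $-1$. The vectors $(I+H)^{1/2}y_i'$ satisfy the same constraints in a proper subspace, which contradicts minimality. Hence $r^2\le r(r+1)\le R^2$. ∎

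**Proof of Lemma 3.** The upper bound on $\Phi$ follows from $\log x\le x-1$.

We next show that $\Phi\ge F/4$. For a random variable $W\in[-1,1]$, let $\psi(\lambda)=\log\mathbb Ee^{\lambda W}$. For $\lambda\ge0$, $\psi''(\lambda)$ is the variance of $W$ under a tilted law whose density is at least $e^{-2\lambda}$. Thus $\psi''(\lambda)\ge e^{-2\lambda}\operatorname{Var}W$. Since $\int_0^1(1-\lambda)e^{-2\lambda}d\lambda=(1+e^{-2})/4$, Taylor's formula gives
$$\psi(1)\ge\mathbb EW+\tfrac14\operatorname{Var}W.$$
Apply this to $W=z_i^\top z_j$ with $i$ fixed, and average over $i$. With $\mu=\mathbb E_jz_j$,
$$\Phi\ge\|\mu\|^2+\tfrac14\big(F-\mathbb E_i(z_i^\top\mu)^2\big)\ge F/4.$$

For the other branch of $h$, let $Z$ have $k$ vectors. Put
$$K_{ij}=\frac{e^{z_i^\top z_j}-1}{k},\qquad a=K\mathbf 1.$$
Every entrywise power of a Gram matrix is positive semidefinite. Expanding the exponential therefore shows that $K\succeq0$ and $\mathbb E_ia_i\ge F/2$. Also $\|K\|_{\rm op}\le\|K\|_{\rm F}\le2\sqrt F$, because $|e^x-1|\le2|x|$ on $[-1,1]$. Hence
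$$\mathbb E_ia_i^2=\tfrac1k\mathbf 1^\top K^2\mathbf 1\le2\sqrt F\;\mathbb E_ia_i.$$
We have $a_i\ge e^{-1}-1>-2/3$, and $\log(1+x)\ge x-x^2$ for $x\ge-2/3$. So, for $F\le1/4$,
$$2\Phi=2\,\mathbb E_i\log(1+a_i)\ge2(1-2\sqrt F)\,\mathbb E_ia_i\ge F(1-2\sqrt F).$$
Together with $\Phi\ge F/4$, this gives $2\Phi\ge h(F)$.

The lower bound in (2) follows from Lemma 1, (1) and $\Phi\ge0$. For the upper bound, distribute the samples as evenly as possible over $k=\min\{d,N\}$ orthonormal vectors. Then $2\Phi\le2(e-1)\lceil N/k\rceil/N\le7/k$. ∎

Both lower bounds use the Welch bound [16]: for $y_1,\dots,y_N\in\mathbb R^r$, Cauchy–Schwarz on the diagonal entries gives

$$\mathbb E_{i,j}(y_i^\top y_j)^2=\big\|\mathbb E_i\,y_iy_i^\top\big\|_{\rm F}^2\ge\frac{(\mathbb E_i\|y_i\|^2)^2}{r}.\tag{4}$$

**Proof of Theorem 3.** Apply Lemma 1 and then Lemma 2 to a minimizer of $\mathcal L_{\mathcal S}$. We obtain a configuration $Z$ in dimension at most $R\le d$, without increasing the loss. So $(Z,Z)$ is a minimizer in $\mathbb R^d$.

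By (4), $F(Z)\ge1/R$. Hence $2\Phi(Z)\ge h(1/R)\ge1/R-2/R^{3/2}$. Equations (1) and (2) finish the proof. ∎

**Proof of Theorem 4.** We may assume that $|\mathcal S|=m$. Let
$$J=\frac1m\sum_{\mathcal B\in\mathcal S}\Phi(Z_{\mathcal B}).$$
This is a convex function on the compact convex set of Gram matrices of configurations. By Lemma 1 and (1), any minimizer of $J$ that fits in $\mathbb R^d$ gives a minimizer of $\mathcal L_{\mathcal S}$.

*Step 1: symmetrization.* Call a sample *private* if it lies in exactly one batch. Let $p_{\mathcal B}$ be the number of private samples in $\mathcal B$, and let $n_0$ be the number of samples in no batch.

Permuting the private samples within each batch leaves $J$ unchanged. Averaging a minimizing Gram matrix over these permutations gives a minimizer $Z$ with an invariant Gram matrix. We may also take the $n_0$ unused vectors to be orthogonal to each other and to all the rest.

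If $p_{\mathcal B}\ge2$, let $\rho_{\mathcal B}$ be the common inner product between distinct private vectors of $\mathcal B$, and let $\mu_{\mathcal B}$ be their mean. For these samples put $\xi_i=z_i-\mu_{\mathcal B}$. By invariance, $\xi_i$ is orthogonal to $\mu_{\mathcal B}$ and to every $z_j$ that is not private to $\mathcal B$. Put $\xi_i=z_i$ for unused samples, and $\xi_i=0$ for all remaining samples.

With $y_i=z_i-\xi_i$, every $y_j$ is orthogonal to every $\xi_i$. Writing $\sum'$ for a sum over batches with $p_{\mathcal B}\ge2$, we have
$$\Gamma:=\sum_i\|\xi_i\|^2=n_0+{\sum}'(p_{\mathcal B}-1)(1-\rho_{\mathcal B}).$$

*Step 2: $\Gamma\ge\varepsilon N$.* An orthonormal configuration has $J\le(e-1)/B$, so the same holds for $Z$. Apply $F\le4\Phi$ to each batch and remove the diagonal terms:
$$\sum_{\mathcal B\in\mathcal S}\ \sum_{i\ne j\in\mathcal B}(z_i^\top z_j)^2\le(4e-5)mB\le6mB.$$
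Here and below, sums over $i\ne j$ are over ordered pairs. It follows that $\sum'(p_{\mathcal B}-1)^2\rho_{\mathcal B}^2\le6mB$. By Cauchy–Schwarz,
$${\sum}'(p_{\mathcal B}-1)\rho_{\mathcal B}\le m\sqrt{6B}.$$

Counting occurrences of samples gives $mB\ge2N-2n_0-\sum_{\mathcal B}p_{\mathcal B}$. Also $\sum_{\mathcal B}p_{\mathcal B}\le m+\sum'(p_{\mathcal B}-1)$. Therefore
$$2\Gamma\ge2n_0+{\sum}'(p_{\mathcal B}-1)(1-\rho_{\mathcal B})\ge2N-m\big(B+1+\sqrt{6B}\big)\ge2\varepsilon N.$$

*Step 3: rotation.* Apply Lemma 2 to $(y_i)$ to obtain $(y_i')$. The nonzero $\xi_i$ in a batch belong to its private samples and sum to zero, so they span at most $B-1$ dimensions. For each batch separately, map this span by a linear isometry into one fixed copy of $\mathbb R^{B-1}$. Do the same for each unused sample, and call the images $\xi_i'$.

The vectors $z_i'=(y_i',\xi_i')$ have the same norms and within-batch inner products as $Z$. They lie in dimension at most $R+B-1\le d$, so $(Z',Z')$ minimizes $\mathcal L_{\mathcal S}$. The matrix $\mathbb E_i\,\xi_i'\xi_i'^\top$ is a submatrix of $\mathbb E_i\,z_i'z_i'^\top$, so (4) gives
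$$F(Z')\ge\frac{(\Gamma/N)^2}{B-1}\ge\frac{\varepsilon^2}{B-1}.$$
The result follows from $2\Phi\ge F/2$, (1) and (2). ∎

The remaining proofs use a tangent form of the convexity argument in [4, 12]. Define
$$\ell(a)=2\log\big(1+(B-1)e^{a-1}\big),\qquad w(a)=\frac2{B\,(e^{1-a}+B-1)}.$$

**Lemma 7.** *For every real $a$ and every configuration $Z$,*
$$\mathcal L(Z_{\mathcal B},Z_{\mathcal B})\ge\ell(a)+w(a)\sum_{i\ne j\in\mathcal B}(z_i^\top z_j-a),$$
*with equality exactly when all these inner products equal $a$. For $a=-\kappa$, the sum equals $\|\sum_{i\in\mathcal B}z_i\|^2$. In particular, the aligned minimizers of the loss on one batch are exactly the simplices.*

*Proof.* The loss equals $\frac2B\sum_{i\in\mathcal B}\log\big(1+\sum_{j\ne i}e^{z_i^\top z_j-1}\big)$. The function $y\mapsto\log(1+\sum_je^{y_j-1})$ is strictly convex on $\mathbb R^{B-1}$. Apply its tangent inequality at $(a,\dots,a)$ to each term. ∎

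**Proof of Proposition 1.** By Lemmas 1 and 7, every minimizer is aligned on the covered samples and makes each batch a simplex. For a simplex and any unit vector $u$,
$$\sum_{j\in\mathcal B}u^\top v_j=0,\qquad\sum_{j\in\mathcal B}(u^\top v_j)^2\le\frac B{B-1}.$$
Fewer than $B$ samples are uncovered, and $e^x\le1+x+x^2$ on $[-1,1]$. Hence
$$\frac1N\sum_{j=1}^Ne^{u^\top v_j}\le1+\frac1{B-1}+\frac{2B}N.$$
The same holds with $U$ in place of $V$. Finally, $-\frac2N\sum_iu_i^\top v_i\le-2+4B/N$. Thus
$$\mathcal L(U,V)\le2\log N-2+\frac2{B-1}+\frac{8B}N,$$
and (2) gives the result. ∎

### B.2 Proofs of Results From Section 5

**Proof of Lemma 4.** Let $\mathcal D$ be the design. For a configuration $Z$, let $\sigma_g$ be the sum of the terminal vectors in copy $g$. By the definition of the design,
$$\sum_{\mathcal B\in\mathcal D}\ \sum_{i\ne j\in\mathcal B}z_i^\top z_j=\Big\|\sum_g\sigma_g\Big\|^2-\sum_g\|\sigma_g\|^2.$$
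Apply Lemma 7 with $a=-\kappa$ to the module batches, and with $a=0$ to the design batches. By property (c), the sum of all batch losses is at least

$$t|\mathcal F|\,\ell(-\kappa)+|\mathcal D|\,\ell(0)+\big(2w(-\kappa)-w(0)\big)\sum_g\|\sigma_g\|^2+w(0)\Big\|\sum_g\sigma_g\Big\|^2.$$

Since $w(0)/w(-\kappa)\le e^\kappa\le\sqrt e<2$, the last two terms are nonnegative. Mutually orthogonal copies of $X$ have total loss exactly $t|\mathcal F|\ell(-\kappa)+|\mathcal D|\ell(0)$, so they are minimizers.

Conversely, a minimizer must attain equality in every application of Lemma 7. Then every module batch is a simplex, and terminals in different copies are orthogonal. By (a), each copy has the Gram matrix of $X$. By (b), the copies span mutually orthogonal subspaces. ∎

**Proof of Lemma 5.** For an $s$-set $\alpha\subseteq\mathbb Z_n$, define the unit vector
$$x_\alpha=\frac{\mathbf 1_\alpha-\mathbf 1/B}{\sqrt{s(1-1/B)}}\in\mathbf 1^\perp.\qquad\text{Then}\qquad x_\alpha^\top x_\beta=\frac{|\alpha\cap\beta|-s/B}{s(1-1/B)}.$$
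Disjoint sets have inner product $-\kappa$, so every partition is a simplex. Let $T$ consist of the $n$ translates of
$$\alpha_0=\{0,1,\dots,s-2\}\cup\{s\}.$$
These cover every element $s$ times, so their vectors sum to zero.

*Property (b).* Let $\omega\ne1$ be an $n$-th root of unity. Then
$$(1-\omega)\sum_{j\in\alpha_0}\omega^j=1-\omega^{s-1}+\omega^s-\omega^{s+1}.$$
If this vanishes, then $\omega^{-s}=2\operatorname{Re}\omega-1$. This number is real and has modulus one. The value $1$ would give $\omega=1$. The value $-1$ would give $\omega=\pm\mathrm i$ and $\omega^s=-1$, which is impossible for odd $s$.

So no Fourier coefficient of $\mathbf 1_{\alpha_0}$ vanishes. The indicator vectors of its translates therefore form a basis of $\mathbb R^n$. In particular, the terminals are distinct and their vectors span $\mathbf 1^\perp$.

*Property (c).* Each $s$-set lies in the same number $D$ of partitions. Each disjoint pair lies in $(B-1)D/\binom{n-s}s\ge1$ partitions. Thus, for $f:P\to\mathbb R$,
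$$\sum_{\mathcal B\in\mathcal F}\Big(\sum_{\alpha\in\mathcal B}f(\alpha)\Big)^2=D\,f^\top Qf,\qquad Q=I+(B-1)\tilde A,$$
where $\tilde A$ is the Kneser adjacency matrix divided by its degree. By Fact 3, the eigenvalues of $\tilde A$ are
$$(-1)^j\prod_{k=0}^{j-1}\frac{s-k}{n-s-k},\qquad0\le j\le s.$$
Every factor is at most $\kappa$, and $j=1$ gives $-\kappa$. So $\ker Q$ has dimension $n-1$, and every other eigenvalue of $Q$ is at least $1-\kappa^2\ge3/4$.

The functions $\alpha\mapsto a^\top x_\alpha$, for $a\in\mathbf 1^\perp$, have zero sum on every batch. They form a space of dimension $n-1$, so they are all of $\ker Q$. They also have zero sum on $T$. If $f^\perp$ is the component of $f$ orthogonal to $\ker Q$, then
$$\Big(\sum_{\alpha\in T}f(\alpha)\Big)^2\le n\|f^\perp\|^2\le\frac{4n}3f^\top Qf.$$
For large $s$ we have $D\ge\binom{2s}s/(B-1)\ge8n/3$. Applying the inequality to each coordinate proves (c).

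*Property (a).* This is a case of the theorem of [6]; we give a direct proof. Suppose every batch is a simplex in $Z$. All batch sums vanish, so every coordinate of $Z$ lies in $\ker Q$. Hence $z_\alpha=Wx_\alpha$ for some matrix $W$ with $W\mathbf 1=0$.

Put $H=W^\top W-(I-\mathbf 1\mathbf 1^\top/n)$, so that $H\mathbf 1=0$. Any disjoint $\alpha,\beta$ share a batch, so $z_\alpha^\top z_\beta=x_\alpha^\top x_\beta$. This means that $\mathbf 1_\alpha^\top H\mathbf 1_\beta=0$.

If every $s$ entries of a list of more than $s$ numbers sum to zero, then all entries are zero. Varying $\alpha$ therefore shows that $(H\mathbf 1_\beta)_i=0$ for $i\notin\beta$. Varying $\beta$ then shows that $H_{ij}=0$ for $i\ne j$. Since $H\mathbf 1=0$, we get $H=0$. So $Z$ has the Gram matrix of $X$.

*The value of $\theta$.* Let $Y=x_\alpha^\top x_\beta$ for independent uniform $\alpha,\beta$. The hypergeometric mean and variance give $\mathbb EY=0$ and $\mathbb EY^2=1/(n-1)$. Integrating the tail bound in Fact 4 gives $\mathbb E|Y|^3=O(s^{-3/2})$. Thus
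$$\theta=\mathbb E(e^Y-1)=\frac1{2(n-1)}+O(s^{-3/2}).$$
Since $n=sB$ with $B$ fixed, $2n\theta\to1$. ∎

**Proof of Lemma 6.** Let $y_1,\dots,y_B$ be a simplex. Since $y_c=-\sum_{c'\ne c}y_{c'}$, every unit vector $z$ satisfies

$$z^\top y_{c'}=-\kappa\ \text{ for all }c'\ne c\quad\Longrightarrow\quad z^\top y_c=1\quad\Longrightarrow\quad z=y_c.\tag{5}$$

For part 1, label the samples of $\mathcal B$ as $(0,c)$ with $c\in[B]$. Label the new samples as $(l,c)$ with $l\in[L]$. Let $\tau(x)=\min\{L,\max\{0,x\}\}$. Add the batches

$$\begin{aligned}\mathrm{Row}_l&=\{(l,c):c\in[B]\},&&1\le l\le L,\\ \mathrm{Diag}_j&=\{(\tau(j-c),c):c\in[B]\},&&2\le j\le L+B,\end{aligned}$$

discarding repetitions. There are at most $2L+B-1$ of them. A sample $(l,c)$ with $1\le l<L$ lies in exactly two batches, namely $\mathrm{Row}_l$ and $\mathrm{Diag}_{l+c}$.

Each new batch has one sample from every column. Giving $(l,c)$ the vector $x_{(0,c)}$ therefore makes every new batch a simplex. By Lemma 7, this assignment minimizes each new batch loss, and it also minimizes the old total loss. Every minimizer $Z$ must then do the same. So $Z$ has the Gram matrix of $X$ on the old samples, and every new batch is a simplex in $Z$.

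Write $y_c=z_{(0,c)}$. We show that $z_{(l,c)}=y_c$ by lexicographic induction on $(l,c)$. Let $l\ge1$.

- For $c'<c$, the batch $\mathrm{Row}_l$ contains the earlier sample $(l,c')$.
- For $c'>c$, the batch $\mathrm{Diag}_{l+c}$ contains $(\tau(l+c-c'),c')$, whose row index is at most $l-1$.

By induction, these samples have vectors $y_{c'}$. Each shares a simplex batch with $(l,c)$, so (5) gives $z_{(l,c)}=y_c$.

For part 2, add the batch obtained from $\mathcal B$ by replacing the chosen sample with the new one. As above, this batch is a simplex in every minimizer, and (5) applies. ∎

**Proof of Theorem 5.** By Lemma 5, fix a Kneser module with $2n\theta\le1+\eta/2$ and with $n$ large enough for Fact 2. Implied constants below depend only on this module. Terms $o(1)$ tend to zero as $c_0\to0$, uniformly over the allowed $M$ and $N$.

Let $t$ be the largest integer with $t\equiv1\pmod{B(B-1)}$ and
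$$\frac{t^2n^2}{B(B-1)}+2B|\mathcal F|\,t\le M.\tag{6}$$
Since $1/c_0\le M\le c_0N^2$,
$$tn=(1-o(1))\sqrt{B(B-1)M},\qquad t/N=o(1).$$
For small $c_0$, Facts 1 and 2 supply the design needed to build the core of Lemma 4.

Attach to every batch of every module a ladder of length
$$L=\left\lfloor\frac{N-t|P|}{tB|\mathcal F|}\right\rfloor,$$
which is at least $1$ for small $c_0$. Fewer than $tB|\mathcal F|$ samples remain. Add them by part 2 of Lemma 6, assigning at most $B|\mathcal F|$ to each module.

Each module accounts for at most
$$|\mathcal F|+|\mathcal F|(2L+B-1)+B|\mathcal F|=2L|\mathcal F|+2B|\mathcal F|$$
batches. Since $2tL|\mathcal F|\le2N/B$, inequality (6) shows that the total, including the design, is at most $M+2N/B=m$.

By Lemmas 4 and 6, the family forces a configuration supported on $t$ orthogonal copies of $X$. Its rank is $t(n-1)\le\sqrt{B(B-1)M}\le d$.

Each point of a module lies in $D=B|\mathcal F|/|P|$ module batches. Its vector is therefore taken by
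$$LD+O(1)=\frac N{t|P|}+O(1)$$
samples. Pairs from different copies contribute zero to (3). Hence
$$\Delta(\mathcal S)\le\frac{2\theta+O(t/N)}t=\frac{2n\theta+o(1)}{\sqrt{B(B-1)M}}.$$
This proves the theorem when $c_0$ is small enough. ∎

**Proof of Corollary 1.** The hypotheses give $R\to\infty$ and $R=O(\sqrt m)=o(\min\{d,N\})$. So all the dimension conditions hold eventually, and $7/\min\{d,N\}=o(1/R)$.

Part 1 follows from Theorem 4 and Proposition 1. Part 2 follows from Theorems 3 and 5, since $\eta$ is arbitrary. Part 3 follows from part 2. ∎

**Proof of Proposition 2.** Let $P=[B]\cup\{1',2',3'\}$ and $T=[B]$. Let $\mathcal F$ consist of the eight batches obtained from $[B]$ by replacing any subset of $\{1,2,3\}$ with the corresponding primed samples. Let $x_1,\dots,x_B$ be a simplex, and give each primed sample the vector of its unprimed partner.

Property (a) follows from (5), and (b) is immediate. For (c), the eight batch sums have the form $a_0\pm a_1\pm a_2\pm a_3$, where the all-plus sum is the terminal sum. Their squared norms add up to
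$$8\sum_{j=0}^3\|a_j\|^2\ge2\,\|a_0+a_1+a_2+a_3\|^2.$$
So this is a module with $n=B$.

Identify the $t$ terminal sets with the lines of one parallel class in the affine space $\mathbb F_B^{k+1}$. The other lines form a group divisible design with $t(t-1)B/(B-1)\le\frac32t^2$ batches. Apply Lemma 4.

Attach to the batch $T$ of each copy a ladder of length
$$L=\left\lfloor\frac{N-t(B+3)}{tB}\right\rfloor\ge1.$$
Fewer than $tB$ samples remain. Make them copies of distinct terminals by part 2 of Lemma 6. Since $tB(L+1)\le N$ and $t\ge B\ge3$, the number of batches is at most
$$\tfrac32t^2+t(8+2L+B-1)+tB\le\frac{2N}B+\tfrac32t^2+t(2B+5)\le\frac{2N}B+6t^2.$$

The forced configuration has rank $t(B-1)$. It has $tB$ distinct vectors, whose pairwise inner products are nonpositive. Each is taken by at least $L+1$ and at most $L+3$ samples, hence by at most a fraction $2/(tB)$ of all samples. By (3),
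$$\Delta(\mathcal S)\le\frac{4(e-1)}{tB}\le\frac7{tB}.\qquad∎$$
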